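\documentclass[aps,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Di}{\Delta_\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Mutual Entropy-Production and the Range of Irreversibility\\ in Multipartite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far from its source dissipation can be seen. Consider a stationary multipartite jump process with local and bounded rates, and a subsystem observed for a time $t$. We prove that the Jensen-Shannon divergence between its trajectories and their time reverse, or those of a system obeying detailed balance, is at most twelve times the entropy produced within a distance of order $\sqrt t$. The bound has a remainder that can be made arbitrarily small at a polylogarithmic cost in this distance. It needs neither fast mixing nor closeness to equilibrium, and the exponent $1/2$ is optimal. The Kullback-Leibler divergence obeys no such bound under these assumptions. For the mutual entropy-production built from it, we prove that if the components are weakly coupled and all their rates are bounded below, its negative part is a small fraction of the total entropy production, uniformly in time and system size.
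\end{abstract}

\maketitle

\section{Introduction}

In stochastic thermodynamics, the entropy production of a steady state measures how well its trajectories can be told apart from their time reverse \cite{Gaspard,Seifert}. The same comparison can be made for any observed part of a system \cite{Roldan}, and it is used to draw spatial maps of irreversibility in active matter \cite{Ro}. The general guarantee behind such measurements is weak. Each part is at most as irreversible as the whole, which says little when the whole is large. It tells neither where the dissipation occurs nor whether different parts reveal the same dissipation.

Diana and Esposito \cite{DE} made the second question precise. Their mutual entropy-production (MEP) is the entropy production of a bipartite system minus that of its two marginal processes. They showed that its rate is non-negative in the short-time limit and proposed it as a measure of sensing. At finite times the marginals are non-Markovian, and they obtained closed expressions only in special cases of time-scale separation.

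Later work assigned a non-negative entropy production rate $\sigma_j$ to each component $j$, made of an entropy flow and an information flow \cite{HE,HBS,Horowitz}, and decomposed the irreversibility of single transitions \cite{Lynn}. Uncertainty relations have been extended to subsystems that are autonomous, or with correction terms that depend on the rest of the system \cite{KW,Honma}. The cost of static conditional correlations has also been studied \cite{Gopal}. Under detailed balance, locality is known to impose a diffusive relation between relaxation times and correlation lengths \cite{GH,MSW}. To our knowledge, none of these results bounds the irreversibility of a non-Markovian marginal by the dissipation around it.

In this paper we prove such a bound for steady states of multipartite jump processes with local and bounded rates. If $\cJ_A(t)$ is the Jensen-Shannon divergence between the forward and reversed trajectories of a subsystem $A$, then
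\begin{equation}\label{intro}
\cJ_A(t)\le 12\,t\sum_{j\in B}(\sigma_j+\varepsilon).
\end{equation}
Here $\varepsilon>0$ can be chosen freely, and $B$ is a ball around $A$ whose radius is of order $\sqrt t$, up to powers of $\ln(1/\varepsilon)$. A light-cone argument would give a radius of order $t$, and driven systems do carry signals that far. The point of (\ref{intro}) is that such transport must itself dissipate within the diffusion length. The same bound holds for the divergence from an equilibrium system, so it limits every test for nonequilibrium behavior based on the trajectory of $A$. It also limits the information that $A$ can gather about distant components. For the MEP itself, we prove an approximate second law at all times, provided the coupling is weak and the rates are bounded below.

The proof of (\ref{intro}) draws on the entropy method of Holley and Stroock \cite{HS} and on the exponential weights of Gaffney and Davies \cite{Gaffney,Davies}. To these we add two ingredients. The direction of time is treated as one more hidden component. The boundary of the region is averaged over a random growth process \cite{Richardson}, which works on any graph of bounded degree and needs no knowledge of the steady state.

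Section \ref{sec:two} recalls the measures of irreversibility that we use. Section \ref{sec:three} derives the two theorems. Section \ref{sec:four} tests them on a solvable model and applies them to sensing. We conclude in section \ref{sec:five}.

\section{Entropy production and time asymmetry}\label{sec:two}

Let $\cP$ be the law of a stationary process on $[0,t]$ and $\cP^R$ the law of its time reverse. With $k_B=1$, the entropy production is the relative entropy
\begin{equation}
\Di S(t)\equiv D(\cP\Vert\cP^R)=D(\cP^R\Vert\cP).
\end{equation}
The Jensen-Shannon divergence $\cJ(\cP,\tilde\cP)$ is the mutual information between a fair coin and a trajectory drawn from $\cP$ or $\tilde\cP$ according to that coin. The quantity $\cJ(t)\equiv\cJ(\cP,\cP^R)$ is the time asymmetry of Feng and Crooks \cite{FC}.

To compare the two, put $\Lambda=\ln(d\cP/d\cP^R)$ and $y=\tanh(\Lambda/2)$. The densities of $\cP$ and $\cP^R$ with respect to their average are $1\pm y$, so
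\begin{equation}
\Di S=\langle\Lambda y\rangle=\sum_{m\ge1}\frac{2\langle y^{2m}\rangle}{2m-1},\qquad
\cJ=\sum_{m\ge1}\frac{\langle y^{2m}\rangle}{2m(2m-1)}.
\end{equation}
Hence $2\langle y^2\rangle\le4\cJ\le\Di S$, and the three agree to lowest order in $y$. An observable $F$ that is odd under time reversal satisfies $\langle F\rangle=\langle Fy\rangle$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{odd}
\langle F\rangle^2\le2\cJ\,\langle F^2\rangle .
\end{equation}

We compare jump rates through the function $\Phi(w',w)\equiv w'\ln(w'/w)-w'+w$. It is convex, and Legendre duality gives
\begin{equation}\label{young}
w'U\le\Phi(w',w)+w(e^U-1)\qquad\text{for all real }U.
\end{equation}

\section{Range of irreversibility and mutual entropy-production}\label{sec:three}

\subsection{Multipartite networks}\label{sec:net}

We place $n$ components on the vertices of a graph. The set $N_j$ consists of $j$ and its neighbors. A state is $x=(x_1,\dots,x_n)$, and $x_C$ is its restriction to a set $C$. The process $X$ is a Markov jump process with the following properties, where $q,b\ge2$.
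\begin{itemize}
\item[(i)] Each component has at most $q$ states, and $|N_j|\le b$.
\item[(ii)] A jump changes a single component. The rate $w_j(x,x')$ at which a jump of $j$ takes $x$ to $x'$ depends only on $x_{N_j}$ and $x'_j$, and $\sum_{x'}w_j(x,x')\le K$.
\item[(iii)] The process is irreducible on a set $\Omega$ of states and is in its steady state $p$. The reverse of every allowed jump in $\Omega$ is allowed.
\end{itemize}
Rates may vanish, so kinetic constraints are included. Sums over $x'$ always run over the allowed jumps of the component under consideration.

The time-reversed process has the rates $w_j^\dagger(x,x')=p(x')w_j(x',x)/p(x)$. They are in general neither local nor bounded by $K$. The entropy production rate is $\sigma=\sum_j\sigma_j$, where \cite{HE,Horowitz}
\begin{equation}\label{sigmaj}
\sigma_j\equiv\sum_{x,x'}p(x)w_j(x,x')\ln\frac{p(x)w_j(x,x')}{p(x')w_j(x',x)}
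=\sum_{x,x'}p(x)\,\Phi(w_j^\dagger,w_j).
\end{equation}
If several physical mechanisms contribute to a jump, resolving them can only increase $\sigma_j$, so our upper bounds remain valid. The rates $w_j^{\rm eq}\equiv(w_j+w_j^\dagger)/2$ obey detailed balance with respect to $p$. They define an equilibrium process with the same steady state and the same mean number of jumps across each edge.

For a nonempty set $A$ of components, let $\cP_A$, $\cP_A^R$ and $\cP_A^{\rm eq}$ be the laws of the trajectory $X_A[0,t]$ under $w$, $w^\dagger$ and $w^{\rm eq}$. We write $\Di S_A(t)$ and $\cJ_A(t)$ for its entropy production and time asymmetry. The MEP of a partition into blocks $A$ is
\begin{equation}
\Di S^M(t)\equiv\sigma t-\sum_A\Di S_A(t),
\end{equation}
which for two blocks is the definition of Ref.~\cite{DE}. Finally, for $B\supset A$ we define
\begin{equation}
I_{A|B}(t)\equiv I\big(X_A[0,t]\,;X_{B^c}(0)\,\big|\,X_B(0)\big).
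\end{equation}
This is what $A$ learns about the initial state outside $B$, beyond what was already stored inside $B$.

\subsection{Decomposition of the hidden information}

Fix $A$ and $t>0$, and let $\tilde w$ be either $w^\dagger$ or $w^{\rm eq}$. A fair coin $\theta$, tossed once, decides whether the system evolves with $w$ or with $\tilde w$. The pair $Z=(\theta,X)$ is a stationary Markov process with distribution $\pi(z)=p(x)/2$. We denote its rates by $v_j$ and its reversed rates by $v_j^\dagger$:
\begin{equation}\label{rev}
\pi(z)v_j(z,z')=\pi(z')v_j^\dagger(z',z).
\end{equation}
On one side of the coin $(v,v^\dagger)=(w,w^\dagger)$. On the other side it is $(w^\dagger,w)$ or $(w^{\rm eq},w^{\rm eq})$. By convexity $\Phi(w^{\rm eq},w)\le\Phi(w^\dagger,w)/2$. For both choices of $\tilde w$, the mean of $\sum_{z'}[\Phi(v_j,w_j)+\Phi(v_j^\dagger,w_j)]$ is therefore at most $\sigma_j$. From (\ref{young}) we get, for any random variables $U,U'$ attached to the jumps $z\to z'$ of $j$,
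\begin{equation}\label{star}
\Big\langle\sum_{z'}\big(v_jU+v_j^\dagger U'\big)\Big\rangle
\le\sigma_j+\Big\langle\sum_{z'}w_j\big(e^U+e^{U'}-2\big)\Big\rangle .
\end{equation}
This inequality replaces nonlocal rates by local ones at the price $\sigma_j$.

We first observe $A$ only at finitely many times $0=t_0<\dots<t_N=t$. Let $\xi$ be the list of the values recorded up to the running time $s$. For $C\supset A$, the information that this record holds about what is hidden from $C$ is
\begin{equation}
G_C(s)\equiv I\big(\xi\,;Z(s)\,\big|\,X_C(s)\big)=\langle g_C\rangle,\qquad
g_C\equiv\ln\frac{\nu(z|\xi,x_C)}{\pi(z|x_C)},
\end{equation}
where $\nu$ is the joint law of $\xi$ and $Z(s)$. The coin is hidden from every $C$. The function $G_C$ decreases as $C$ grows, and $G_C(0)=0$. It is continuous in $s$, because a new observation is a function of $X_C(s)$. Between observations, $\nu$ solves the master equation at fixed $\xi$ and is positive by irreducibility, so $G_C$ is smooth there.

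Write $\nabla f=f(\xi,z')-f(\xi,z)$. Normalization gives $\langle\partial_sg_C\rangle=0$, and thus
\begin{equation}\label{dG}
\frac{dG_C}{ds}=\sum_j\Gamma_j(C),\qquad
\Gamma_j(C)\equiv\Big\langle\sum_{z'}v_j\nabla g_C\Big\rangle .
\end{equation}
The components fall into three classes.

If $j\notin C$, then $\nabla g_C=\ln[\nu_{z'}(\xi)/\nu_z(\xi)]$, where $\nu_z$ is the law of $\xi$ given $Z(s)=z$. Hence
\begin{equation}\label{ext}
\Gamma_j(C)=-D_j,\qquad
D_j\equiv\sum_{z,z'}\pi(z)v_j(z,z')\,D(\nu_z\Vert\nu_{z'})\ge0 .
\end{equation}

If $N_j\subset C$, then (\ref{rev}) shows that $\Gamma_j(C)$ is the left side of (\ref{star}) with $U=\nabla\ln\nu(z|\xi,x_C)$ and $U'=\nabla\ln\pi(z|x_C)$. Once $x_C$ and $x_j'$ are fixed, the rate $w_j$ is fixed too. The mean of $e^U$ given $(\xi,x_C)$ is then a sum of probabilities $\nu(z'|\xi,x'_C)$ of distinct states, so it is at most one. The same holds for the mean of $e^{U'}$ given $x_C$. Therefore
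\begin{equation}\label{int}
\Gamma_j(C)\le\sigma_j .
\end{equation}

The remaining components form the boundary $\partial C\equiv\{j\in C:N_j\not\subset C\}$.

\subsection{Flow across a boundary}

Let $j\in\partial C$ and $C'=C\cup N_j$. We define
\begin{equation}
\gamma\equiv g_C-g_{C'}=\ln\frac{\nu(x_{C'}|\xi,x_C)}{p(x_{C'}|x_C)},\qquad
\delta_j(C)\equiv\langle\gamma\rangle=G_C-G_{C'} .
\end{equation}
Applying (\ref{int}) to $C'$ gives
\begin{equation}\label{split}
\Gamma_j(C)\le\sigma_j+\Big\langle\sum_{z'}v_j\nabla\gamma\Big\rangle .
\end{equation}
Put $Y(z)=-\ln p(x_{C'}|x_C)$ and $M=q^b\ge q^{b-1}+1$. The only properties of $\gamma$ that we need are
\begin{equation}\label{tails}
\gamma\le Y,\qquad\langle e^Y\rangle\le q^{b-1},\qquad\langle e^{-\gamma}\rangle\le1 .
\end{equation}

A rough estimate follows from $\nabla\gamma\le Y(z')-\gamma(\xi,z)$. Since $Y$ does not depend on $\xi$, Eq.~(\ref{rev}) lets us replace $v_jY(z')$ by $v_j^\dagger Y(z)$ in the average. Then (\ref{star}) with $U=-\gamma$ and $U'=Y$ yields
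\begin{equation}\label{rough}
\Gamma_j(C)\le2\sigma_j+KM .
\end{equation}
Inserting (\ref{ext}) and (\ref{rough}) in (\ref{dG}) for $C=A$, we find
\begin{equation}\label{apriori}
G_A(s)+\int_0^s\sum_{j\notin A}D_j\,ds'\le sE_A,\qquad
E_A\equiv\sum_{j\in A}(2\sigma_j+KM).
\end{equation}

For a finer estimate we fix $L\ge2$ and $0<\alpha\le1/L$, and set $\varepsilon=KMe^{-L}$. Let $\bar\gamma$ be $\gamma$ clipped to the interval $[-L,L]$. Then
\begin{equation}
\nabla\gamma\le\nabla\bar\gamma+\big(Y(z')-L\big)_++\big(-\gamma(\xi,z)-L\big)_+ .
\end{equation}
The last two terms are treated as in the rough estimate, using $e^{U_+}-1\le e^U$. They contribute at most $\sigma_j+\varepsilon$ to (\ref{split}).

For the first term put $\eta=\alpha\bar\gamma$, so that $|\eta|\le1$. The entropy inequality gives
\begin{equation}
\sum_\xi\nu_z(\xi)\,\eta(\xi,z')\le D(\nu_z\Vert\nu_{z'})+\sum_\xi\nu_{z'}(\xi)\big(e^{\eta(\xi,z')}-1\big).
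\end{equation}
We multiply by $\pi(z)v_j(z,z')$ and sum. Using (\ref{rev}) and then (\ref{star}),
\begin{align}
\alpha\Big\langle\sum_{z'}v_j\nabla\bar\gamma\Big\rangle
&\le D_j+\Big\langle\sum_{z'}\big[v_j^\dagger(e^\eta-1)-v_j\eta\big]\Big\rangle\nonumber\\
&\le D_j+\sigma_j+\Big\langle\sum_{z'}w_j\big[e^{-\eta}+\exp(e^\eta-1)-2\big]\Big\rangle
\le D_j+\sigma_j+4K\alpha^2\langle\bar\gamma^2\rangle. \label{clip}
\end{align}
To check the last step, let $\chi(U)=e^U-1-U$. The last square bracket equals $\chi(e^\eta-1)+2(\cosh\eta-1)$. Since $\chi(U)/U^2$ is increasing and $|e^\eta-1|\le(e-1)|\eta|$, it is at most $[\chi(e-1)+2(\cosh1-1)]\eta^2<4\eta^2$.

It remains to bound $\langle\bar\gamma^2\rangle$. For $\gamma\le0$ we have $\chi(-\gamma)\ge\gamma^2/2$. For $\gamma\ge0$, the function $\chi(-\gamma)$ is increasing and at least $\gamma^2/(2+\gamma)$. In both cases $\bar\gamma^2\le(2+L)\chi(-\gamma)$. By (\ref{tails}), $\langle\chi(-\gamma)\rangle\le\delta_j(C)$, so $\langle\bar\gamma^2\rangle\le2L\,\delta_j(C)$. Collecting the terms and using $1/\alpha\ge2$, we obtain
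\begin{equation}\label{bdry}
\Gamma_j(C)\le\frac{D_j+2\sigma_j}{\alpha}+8\alpha KL\,\delta_j(C)+\varepsilon .
\end{equation}
The information $\delta_j(C)$ that lies just outside $C$ thus enters at an effective speed proportional to $\alpha$, which we are free to choose. The price is $(D_j+2\sigma_j)/\alpha$. The term $D_j/\alpha$ can be cancelled by (\ref{ext}) if the boundary is spread over about $1/\alpha$ layers.

\subsection{Diffusive range}

We now choose
\begin{equation}\label{param}
\frac1\lambda=4\sqrt{KtL}+2L,\qquad\alpha=2\lambda,\qquad R=\frac L\lambda,\qquad r=3bR+\ln|A| .
\end{equation}
Then $\alpha\le1/L$, $\lambda\le1/4$, $R\ge8$ and $16\lambda^2KL\le1/t$. Let $B$ be the set of components within graph distance $r$ of $A$.

We grow a random set $C(\tau)$ in an auxiliary time $\tau$, starting from $C(0)=A$. Each component has an independent Poisson clock of unit rate. When the clock of $j\in C$ rings, $C$ is replaced by $C\cup N_j$. Let $\zeta$ be the smaller of $R$ and the first time at which $C\not\subset B$. Denoting averages over the clocks by $\EE$, we set
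\begin{equation}
W(s)\equiv\EE\int_0^\zeta\mu(\tau)\,G_{C(\tau)}(s)\,d\tau,\qquad
\mu(\tau)\equiv\lambda e^{\lambda(\tau-R)} .
\end{equation}
For $C$ to leave $B$, the clocks must ring in order along a path of $m=\lfloor r\rfloor+1$ steps from $A$. The probability that this happens by time $R$ is at most
$|A|(bR)^m/m!\le|A|e^{ebR-r}=e^{-(3-e)bR}<0.02$.
Since $G_C\ge G_B$ for $C\subset B$,
\begin{equation}\label{lower}
W(t)\ge0.98\,(1-e^{-2})\,G_B(t).
\end{equation}

To bound $W$ from above we need two properties of the growth process. First, the clock of $j\in\partial C$ lowers $G_C$ by $\delta_j(C)$. Dynkin's formula for the non-negative function $\mu(\tau)G_{C(\tau)}$, stopped at $\zeta$, gives
\begin{equation}\label{dynkin}
\EE\int_0^\zeta\mu\sum_{j\in\partial C}\delta_j(C)\,d\tau\le\lambda W+\lambda e^{-L}G_A .
\end{equation}
Second, consider the weighted times that $j$ spends on the boundary of $C$ and outside $C$,
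\begin{equation}
\beta_j\equiv\EE\int_0^\zeta\mu\,\mathbf 1_{j\in\partial C}\,d\tau,\qquad
o_j\equiv\EE\int_0^\zeta\mu\,\mathbf 1_{j\notin C}\,d\tau .
\end{equation}
Let $T_j$ be the time at which $j$ joins $C$. It stays on the boundary at most until its next ring, which comes after an independent exponential time. Hence $\beta_j\le\EE[\mu(T_j)\mathbf 1_{T_j<\zeta}]/(1-\lambda)$. On the event $T_j<\zeta$ we have $\mu(T_j)=\lambda e^{-L}+\lambda\int_0^{T_j}\mu\,d\tau\le\lambda$. Therefore
\begin{equation}\label{beta}
\beta_j\le\alpha\,(e^{-L}+o_j),\qquad\beta_j\le\alpha\le\tfrac12 .
\end{equation}
Moreover $\beta_j=0$ for $j\notin B$, and $o_j=0$ for $j\in A$.

We now average (\ref{dG}). We use (\ref{ext}) outside $C$, (\ref{int}) in its interior, (\ref{rough}) on $\partial C\cap A$ and (\ref{bdry}) on $\partial C\setminus A$. By (\ref{beta}), the coefficient $\beta_j/\alpha-o_j$ of $D_j$ is at most $e^{-L}$. Together with (\ref{dynkin}), this gives
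\begin{equation}
\frac{dW}{ds}\le16\lambda^2KL\,\big(W+e^{-L}G_A\big)+e^{-L}\sum_{j\notin A}D_j
+\tfrac12e^{-L}E_A+\sum_{j\in B}\Big(3\sigma_j+\frac\varepsilon2\Big).
\end{equation}
The growth rate of $W$ is quadratic in $\lambda$, and this is the origin of the diffusive scale. We integrate from $W(0)=0$, using $16\lambda^2KL\le1/t$ and (\ref{apriori}):
\begin{equation}
W(t)\le e\,t\Big[\tfrac52e^{-L}E_A+\sum_{j\in B}\Big(3\sigma_j+\frac\varepsilon2\Big)\Big]
\le3.7\,e\,t\sum_{j\in B}(\sigma_j+\varepsilon).
\end{equation}
With (\ref{lower}), we arrive at $G_B(t)\le12\,t\sum_{j\in B}(\sigma_j+\varepsilon)$.

Finally, the chain rule gives
\begin{equation}
G_B(t)=I\big(\xi;\theta\,|\,X_B(t)\big)+I\big(\xi;X_{B^c}(t)\,|\,X_B(t),\theta\big).
\end{equation}
The coin is independent of $X_B(t)$, so the first term is at least $I(\xi;\theta)$. This is the Jensen-Shannon divergence of the sampled trajectories. For $\tilde w=w^\dagger$, the side of the coin that runs time backward contributes one half of the sampled version of $I_{A|B}$ to the second term. Our bound does not depend on the sampling times. Along nested samplings that become dense, both informations increase to their continuous-time values. We have proved our main result.

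\medskip
\noindent{\bf Theorem 1.} {\it Assume (i)--(iii). For a nonempty set $A$, a time $t>0$ and any $L\ge2$, let $B$ be the set of components within distance
\begin{equation}\label{radius}
r=12\,b\,L^{3/2}\sqrt{Kt}+6\,b\,L^2+\ln|A|
\end{equation}
of $A$, and let $\Sigma_B\equiv t\sum_{j\in B}\big(\sigma_j+Kq^be^{-L}\big)$. Then
\begin{equation}\label{main}
\cJ_A(t)+\tfrac12I_{A|B}(t)\le12\,\Sigma_B,\qquad
\cJ(\cP_A,\cP_A^{\rm eq})\le12\,\Sigma_B .
\end{equation}}

The constants involve neither the size of the system nor its relaxation time, and the dissipation outside $B$ is arbitrary.

The theorem also bounds how many times the same dissipation can be counted. Suppose $\sigma>0$ and choose $L=\max\{2,\ln(nKq^b/\sigma)\}$. Given a partition, evaluate $r$ for its largest block, and let $V(r)$ be the largest number of components in a ball of radius $r$. Each component lies in at most $V(r)$ of the sets $B$. Summing (\ref{main}) over the blocks gives
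\begin{equation}\label{sum}
\sum_A\cJ_A(t)\le24\,V(r)\,\sigma t .
\end{equation}
This is a finite-time counterpart, for the time asymmetry, of the short-time positivity of the MEP. On a $d$-dimensional lattice with blocks of bounded size, $V(r)$ is at most of order $(1+Kt)^{d/2}$ times a power of $L$.

\subsection{Weak coupling}\label{sec:weak}

We now turn to the MEP itself. In addition to (i)--(iii), we assume that there are rates $u_j$, depending only on $x_j$ and $x_j'$, such that
\begin{equation}\label{weak}
u_j\le w_j\le\kappa\,u_j,\qquad u_j\ge2\rho/q_j\qquad\text{for all }x\text{ and all }x_j'\neq x_j .
\end{equation}
Here $q_j$ is the number of states of $j$. The number $\kappa\ge1$ measures the coupling, and $\rho\ge0$ measures how fast a component forgets its state. We put $k=2(\kappa-1)K$.

We use a graphical construction and follow the dependence backward in time, as in Refs.~\cite{Liggett,LS}. The idea of charging relative entropy only to the randomness that is actually used appears for percolation in Ref.~\cite{DM}. Fix a block $A$ and generate the jumps of $j$ in three ways.
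\begin{itemize}
\item {\it Readings} occur at the times of a Poisson process of rate $k$. At a reading, $j$ jumps to $x'_j$ with probability $(w_j-u_j)/k$. It stays with probability at least $1/2$.
\item {\it Resets} occur at rate $\rho$ if $j\notin A$, and never if $j\in A$. At a reset, $x_j$ is redrawn uniformly. It stays with probability at least $1/q$.
\item {\it Free jumps} have the rates $u_j^0=u_j$ if $j\in A$, and $u_j^0=u_j-\rho/q_j\ge u_j/2$ otherwise.
\end{itemize}
We call these the forward rules. Their rates add up to $w_j$.

The reversed process can be generated with the same Poisson times. For each jump let $h=w_j^\dagger/w_j$. If $h\le1$, we multiply its free rate and its probabilities at readings and resets by $h$, and give the missing probability to staying. If $h>1$, we add $(h-1)w_j$ to its free rate and change nothing else. These backward rules produce the rates $w_j^\dagger$.

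We next bound the relative entropy of the backward rules with respect to the forward ones. Let $\phi(h)=\Phi(h,1)$. Since $\phi(1+U)/U^2$ decreases for $U>0$, a jump with $h>1$ costs at most $(w_j/u_j^0)\,w_j\phi(h)$ per unit time. A free jump with $h\le1$ costs $u_j^0\phi(h)$. At a reading or a reset, some probabilities $P_a$ are multiplied by $h_a\le1$, and the probability $P_0$ of staying gains $\Delta=\sum_aP_a(1-h_a)$. The cost is
\begin{equation}
\sum_aP_a\phi(h_a)+P_0\,\phi(1+\Delta/P_0)\le\frac1{P_0}\sum_aP_a\phi(h_a).
\end{equation}
Here we used $\phi(1+U)\le U^2/2$ for $U\ge0$, and $\Delta^2\le(1-P_0)\sum_aP_a(1-h_a)^2\le2(1-P_0)\sum_aP_a\phi(h_a)$. Adding the contributions and using $2-1/\kappa\le\kappa$, the cost of component $j$ per unit time is at most $c_j\sum_{x'}\Phi(w_j^\dagger,w_j)$, with $c_j=\kappa$ for $j\in A$ and $c_j=q\kappa$ otherwise.

Given the Poisson times, we define a set $H(s)$ by running backward from $H(t)=A$. A reading of a member $j$ adds $N_j$, and a reset of a member removes it. Consider the hybrid process, started from $p$, in which $j$ follows the forward rules at time $s$ if $j\in H(s^+)$, and the backward rules otherwise. By construction, the components in $H$ never consult those outside $H$. Given the Poisson times, the trajectory of $A$ thus has the same law in the hybrid process as in the forward one.

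By convexity and data processing, $D(\cP_A^R\Vert\cP_A)$ is at most the relative entropy of the backward process with respect to the hybrid one, averaged over the Poisson times. Only the costs incurred inside $H$ contribute to it. The event $j\in H(s^+)$ depends only on Poisson times later than $s$. It is therefore independent of the state of the backward process just before $s$, whose law is $p$. Using (\ref{sigmaj}), we find
\begin{equation}\label{local}
\Di S_A(t)\le\kappa t\sum_{j\in A}\sigma_j+q\kappa\sum_{j\notin A}\sigma_j\int_0^tP_j^A(s)\,ds,
\end{equation}
where $P_j^A(s)$ is the probability that $j\in H(t-s)$.

For $j\notin A$ we have $P_j^A(0)=0$ and $\dot P_j^A\le-\rho P_j^A+k\sum_{i\in N_j\setminus j}P_i^A$. The sums $m_j=\sum_{A\not\ni j}P_j^A$ over the blocks of a partition then obey $\dot m_j\le-\rho m_j+k\sum_{i\in N_j\setminus j}(1+m_i)$. By comparison, $m_j(s)\le bk\int_0^se^{(bk-\rho)s'}ds'$. Summing (\ref{local}) over the blocks gives our second result.

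\medskip
\noindent{\bf Theorem 2.} {\it Assume (i)--(iii) and (\ref{weak}), and let $k=2(\kappa-1)K$. For every partition and every $t>0$,
\begin{equation}
\sum_A\Di S_A(t)\le\kappa\Big[1+q\,bk\int_0^te^{(bk-\rho)s}\,ds\Big]\sigma t .
\end{equation}
In particular, if $\rho>0$ and $4b(\kappa-1)K\le\rho$, then for all $t$ and $n$
\begin{equation}\label{second}
\Di S^M(t)\ge-(\kappa-1)\Big(1+\frac{4\kappa qbK}{\rho}\Big)\,\sigma t .
\end{equation}}

In this regime the marginal entropy productions can be added up. Their sum, divided by a factor that tends to one as $\kappa\to1$, is a lower bound on the total dissipation.

\section{Applications}\label{sec:four}

\subsection{Model system and optimality}

Consider an even number $n\ge4$ of binary components on a twisted ring, with $x_0=1-x_n$ and $x_{n+1}=1-x_1$. Component $j$ flips at rate $1+f$ if $x_{j-1}\ne x_j=x_{j+1}$, and at rate $1-f$ if $x_{j-1}=x_j\ne x_{j+1}$, where $0<f<1$. Let $\Omega$ be the set of the $2n$ states with a single domain wall. Assumptions (i)--(iii) hold with $q=K=2$ and $b=3$. The wall performs a biased random walk, the steady state is uniform, and
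\begin{equation}
\sigma=2f\mathcal A,\qquad\sigma_j=\sigma/n,\qquad\mathcal A\equiv\ln\frac{1+f}{1-f}.
\end{equation}
The displacement $\ell$ of the wall during $[0,t]$ has mean $2ft$ and variance $2t$.

We divide the ring into blocks $A=\{2i-1,2i\}$. A flip of $2i$ moves the wall to the right exactly when it aligns the two components. The net number $F$ of rightward passages through $2i$ is therefore an odd observable of $A$. It equals $\ell/n$ rounded up or down. Since the initial position is uniform, its mean given $\ell$ is $\ell/n$.

{\bf The MEP can be negative.} For the whole system $\Lambda=\mathcal A\ell$, which differs from $\mathcal AnF$ by less than $\mathcal An$. The likelihood ratio of $A$ is a conditional average of $e^\Lambda$, so its logarithm is also within $\mathcal An$ of $\mathcal AnF$. Hence $\sigma t-\mathcal An\le\Di S_A(t)\le\sigma t$. This is an instance of the known fact that one transition reveals all the dissipation of a unicyclic network \cite{vdM,Harunari}. It follows that
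\begin{equation}
\lim_{t\to\infty}\Di S^M(t)/t=-(n/2-1)\,\sigma .
\end{equation}
For $n=4$ the partition is bipartite and the MEP rate is $-\sigma$, the lowest value allowed by data processing. A bound like (\ref{second}) thus needs some restriction on the coupling.

{\bf The diffusive range is attained.} Take $f=1/n$ and $t=n^2$. Then $\langle F\rangle=2$ and $\langle F^2\rangle\le\langle\ell^2\rangle/n^2+1/4=25/4$, so (\ref{odd}) gives $\cJ_A(t)\ge0.32$. On the other hand $\sigma t\le4.1$, and the entropy produced within distance $r$ of $A$ is at most $4.1\,(2r+2)/\sqrt t$. No bound of the form (\ref{main}), with a fixed prefactor and a vanishing remainder, can hold for $r=o(\sqrt t)$. Moreover $\sum_A\cJ_A(t)\ge\sqrt t\,\sigma t/26$. In one dimension, the factor $V(r)$ in (\ref{sum}) is therefore optimal up to logarithms.

{\bf Theorem 1 fails for $\Di S_A$.} Fix $f$, $t$ and $L$, and take $n$ so large that some component lies outside $B$. Replace its rate $1-f$ by a small number $\omega$. As $\omega\to0$, the steady state has a positive limit, so $\Sigma_B$ stays bounded. The event $F\ge2$ keeps a probability bounded away from zero. Its time reverse requires a full turn to the left and has probability at most $\omega t$. Hence $\Di S_A(t)\to\infty$. Under (i)--(iii) alone, $\cJ_A$ cannot be replaced by $\Di S_A$ in (\ref{main}).

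\subsection{Locating dissipation and sensing at a distance}

Under (i)--(iii), Eqs.~(\ref{odd}) and (\ref{main}) give, for any odd observable $F$ of the subsystem $A$,
\begin{equation}
t\sum_{j\in B}\sigma_j\ge\frac{\langle F\rangle^2}{24\,\langle F^2\rangle}-|B|\,Kt\,q^be^{-L}.
\end{equation}
Uncertainty relations for general odd observables bound the total entropy production \cite{HV}. This one bounds the entropy produced near the observer, although neither $A$ nor $B$ is autonomous. By the second inequality in (\ref{main}), time-symmetric signatures such as the shape of a waiting-time distribution reach no farther. When $\Sigma_B$ is small, a single record of $A$ of length $t$ cannot be reliably distinguished from one produced in equilibrium.

We can also regard $A$ as a sensor, and any function $S$ of $X_{B^c}(0)$ as a distant signal. The chain rule and (\ref{main}) give
\begin{equation}
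I\big(X_A[0,t];S\big)\le I\big(X_B(0);S\big)+24\,\Sigma_B .
\end{equation}
A sensor coupled directly to its signal can acquire trajectory information without dissipation \cite{BHS}. This observation was one motivation for introducing the MEP. A thermodynamic bound reappears once the signal lies beyond the radius (\ref{radius}). Up to the remainder in $\Sigma_B$, every nat that was not already present in $B$ requires an entropy production of at least $k_B/24$ within $B$.

\section{Conclusions}\label{sec:five}

For steady states of multipartite systems with local and bounded rates, we showed that the time asymmetry of a subsystem is controlled by the dissipation within a diffusion length, up to logarithms and a small remainder. So are its Jensen-Shannon divergence from an equilibrium system and the new information that it gathers from farther away. A ring with one domain wall shows that this length cannot be improved. The short-time positivity of the MEP does not persist in general, but it holds approximately at all times for weakly coupled components with rates bounded below.

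The diffusive bound does not extend to $\Di S_A$ under (i)--(iii) alone. We have not determined whether it does when $\kappa$ is bounded but not close to one.

\begin{thebibliography}{99}
\bibitem{Gaspard} P. Gaspard, J. Stat. Phys. {\bf 117}, 599 (2004).
\bibitem{Seifert} U. Seifert, Rep. Prog. Phys. {\bf 75}, 126001 (2012).
\bibitem{Roldan} \'E. Rold\'an and J. M. R. Parrondo, Phys. Rev. E {\bf 85}, 031129 (2012).
\bibitem{Ro} S. Ro, B. Guo, A. Shih, T. V. Phan, R. H. Austin, D. Levine, P. M. Chaikin, and S. Martiniani, Phys. Rev. Lett. {\bf 129}, 220601 (2022).
\bibitem{DE} G. Diana and M. Esposito, {\it Mutual entropy-production and sensing in bipartite systems}, arXiv:1307.4728.
\bibitem{HE} J. M. Horowitz and M. Esposito, Phys. Rev. X {\bf 4}, 031015 (2014).
\bibitem{HBS} D. Hartich, A. C. Barato, and U. Seifert, J. Stat. Mech. P02016 (2014).
\bibitem{Horowitz} J. M. Horowitz, J. Stat. Mech. P03006 (2015).
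\bibitem{Lynn} C. W. Lynn, C. M. Holmes, W. Bialek, and D. J. Schwab, Phys. Rev. Lett. {\bf 129}, 118101 (2022).
\bibitem{KW} G. Karde\c{s} and D. H. Wolpert, arXiv:2101.01610.
\bibitem{Honma} R. Honma and T. Van Vu, arXiv:2510.04866.
\bibitem{Gopal} S. Gopalakrishnan, arXiv:2610.38925.
\bibitem{GH} D. Gosset and Y. Huang, Phys. Rev. Lett. {\bf 116}, 097202 (2016).
\bibitem{MSW} R. Masaoka, T. Soejima, and H. Watanabe, arXiv:2502.09908.
\bibitem{HS} R. A. Holley and D. W. Stroock, Commun. Math. Phys. {\bf 55}, 37 (1977).
\bibitem{Gaffney} M. P. Gaffney, Comm. Pure Appl. Math. {\bf 12}, 1 (1959).
\bibitem{Davies} E. B. Davies, J. Anal. Math. {\bf 58}, 99 (1992).
\bibitem{Richardson} D. Richardson, Proc. Cambridge Philos. Soc. {\bf 74}, 515 (1973).
\bibitem{FC} E. H. Feng and G. E. Crooks, Phys. Rev. Lett. {\bf 101}, 090602 (2008).
\bibitem{Liggett} T. M. Liggett, {\it Interacting Particle Systems} (Springer, 1985).
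\bibitem{LS} E. Lubetzky and A. Sly, J. Amer. Math. Soc. {\bf 29}, 729 (2016).
\bibitem{DM} V. Dewan and S. Muirhead, Probab. Theory Relat. Fields {\bf 185}, 41 (2023).
\bibitem{vdM} J. van der Meer, B. Ertel, and U. Seifert, Phys. Rev. X {\bf 12}, 031025 (2022).
\bibitem{Harunari} P. E. Harunari, A. Dutta, M. Polettini, and \'E. Rold\'an, Phys. Rev. X {\bf 12}, 041026 (2022).
\bibitem{HV} Y. Hasegawa and T. Van Vu, Phys. Rev. Lett. {\bf 123}, 110602 (2019).
\bibitem{BHS} A. C. Barato, D. Hartich, and U. Seifert, Phys. Rev. E {\bf 87}, 042104 (2013).
\end{thebibliography}

\end{document}
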